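# Counting the Peaks: A Branching Law for the Local Minima of Randomly Initialized Generative Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the local minima of $f(x)=\frac12\|G(x)-y\|^2$, where $G$ is a randomly initialized expansive ReLU network with $k$ inputs and $y$ is a fixed target. This is the surface from which the surfing algorithm starts. Its critical points are known to lie in a small ball, and we determine what happens inside. Among networks whose layers expand by a common factor of at least $k^{1+\gamma}$, there is a transition at expansion $k^2$. Above it, the local minimum is unique with high probability. At expansion $k^p$ with $1<p<2$, there are $\exp(\Theta(k^{1-p/2}))$ local minima. At the transition the minima form a Galton–Watson tree with one generation per layer and offspring numbers $2^{\mathrm{Poisson}(\lambda_i)}$, for explicit $\lambda_i$. We also show that the global minimizer can be forced to jump under a simple smooth flow of the parameters, even when it is initially the only local minimum.

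## 1 Introduction

To invert a generative network $G:\mathbb R^k\to\mathbb R^n$ at a target $y$, one minimizes
$$f(x)=\tfrac12\|G(x)-y\|^2 .$$
The surfing method of Song, Fan and Lafferty (2019) follows the minimizer through training, starting from the random initial network. That starting surface resembles a single bowl: they prove that $-x$ is a descent direction outside a small ball. Their tracking theorem, however, requires the exact global minimizer and assumes that it moves continuously. Both requirements concern the inside of the ball. This paper asks how many local minima the ball contains, and how they are arranged.

The following picture motivates the answer. A unit in layer $i$ creases the bowl along its activation boundary. A concave crease leaves a minimum on each side if the unit's pre-activation falls in a window of length about $k/(n_i\sqrt{n_{i+1}})$, where $n_i$ is the width of layer $i$. Near zero, the pre-activations are spaced about $n_i^{-3/2}$ apart. The layer therefore has about $k\sqrt{n_i/n_{i+1}}$ such units. Their creases are nearly orthogonal, so each doubles the number of basins. The next layer acts on a much finer scale and splits each basin again, independently of the others.

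We prove that this picture is correct. The main difficulty is that the minima depend on all of the weights, while the windows are so short that each contains only a few units.

## 2 Background and Previous Results

Hand and Voroninski (2017) consider targets in the range of a random network and find descent directions outside two small neighborhoods. Daskalakis et al. (2020) show that constant expansion suffices for this, and Cocola (2022) obtains recovery guarantees for networks that need not be expansive. Song et al. (2019) allow biases and an arbitrary fixed target. These results do not count the local minima in the exceptional neighborhoods.

The closest work on minima created by kinks is that of Wang, Díaz and Jiang (2026). For robust phase retrieval in fixed dimension, they prove that spurious minima appear near population saddles with probability bounded away from zero. In our setting the dimension grows, the minima appear at the bottom of a convex bowl, and we obtain their limit law. Özkan and Hirsch (2026) compute the expected size of the kink set of a Gaussian ReLU network. Winer and Hanin (2025) study Gibbs measures over the inputs of random networks by the replica method. For smooth Gaussian landscapes, transitions in the mean number of critical points go back to Fyodorov (2004). We know of no earlier uniqueness threshold or limit law for the inversion objective.

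Several of our tools are borrowed:

- the sign symmetrization of Wendel (1962);
- optimality conditions at kinks, as in Griewank and Walther (2016);
- the union over linear pieces of Hand and Voroninski (2017);
- the counting of sign changes of Allen-Zhu et al. (2019);
- Gaussian conditioning, as in Bolthausen (2014).

We obtain independence by perturbing the biases, a form of the sprinkling method from percolation theory.

## 3 Theoretical Results

We use the model of Song et al. (2019), without a measurement matrix. Let $n_0=k$, $n_{d+1}=n$, $h_0(x)=x$, and
$$z_i(x)=W_ih_{i-1}(x)+b_i\in\mathbb R^{n_i},\qquad h_i(x)=\sigma(z_i(x)),\qquad G(x)=Vh_d(x),$$
where $\sigma$ is the ReLU. The entries of $W_i$ and $b_i$ are $\mathcal N(0,1/n_i)$, those of $W_{d+1}\equiv V$ are $\mathcal N(0,1/n)$, and all are independent. We write $\theta$ for the parameters, and "w.h.p." for "with probability tending to one."

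**Assumption 3.1.** *The depth $d$ is fixed, $k\to\infty$, and $y$ is deterministic. For some fixed $\gamma>0$,*
$$n_{i+1}\ge k^{1+\gamma}n_i\quad(0\le i\le d),\qquad n\le k^{1/\gamma},\qquad \|y\|\le1/\gamma .$$

This assumption is in force throughout. Put $q_i=1-2^{-i}$ and
$$\mu_i=\frac k\pi\sqrt{\frac{n_i}{n_{i+1}}\cdot\frac{2q_{i+1}}{q_i}}\quad(1\le i<d),\qquad \mu_d=\frac k\pi\sqrt{\frac{n_d}{n}\cdot\frac{q_d+\|y\|^2}{2q_d}},\qquad \mu=\sum_{i=1}^d\mu_i .$$

Let $U_i$ be the set of units in layer $i$. The *pattern* of $x$ lists $\operatorname{sign}z_u(x)\in\{-,0,+\}$ over all hidden units $u$. Its restriction to the first $i$ layers is its *$i$-prefix*. The prefixes of the local minima of $f$ form a rooted tree $\mathcal T$, in which the children of a prefix are its extensions by one layer. Let $N_i$ be the size of generation $i$. Let $N$ be the number of local minima, including those at which $f$ is not differentiable. We will see that $N=N_d$ w.h.p.

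**Theorem 3.2.** *Suppose $\mu_i\to\lambda_i\in[0,\infty)$ for each $i$. Then $\mathcal T$ converges in distribution to the Galton–Watson tree of height $d$ in which each vertex of generation $i-1$ independently has $2^{\mathrm{Poisson}(\lambda_i)}$ children. In particular,*
$$\mathbb P(N=1)\to e^{-(\lambda_1+\dots+\lambda_d)}.$$
*Moreover, w.h.p. any two local minima whose patterns first differ in layer $i$ are at distance $k^{o(1)}\sqrt{k/(n_in_{i+1})}$.*

Thus the tree also describes how the minima cluster in $\mathbb R^k$. With one hidden layer, $N$ is w.h.p. a power of two. Our second result treats narrower networks.

**Theorem 3.3.** *Suppose $\mu_1\to\infty$ and $\mu\le k^{o(1)}\mu_1$. Then w.h.p.*
$$N_1=2^{(1+o(1))\mu_1}\qquad\text{and}\qquad N_1\le N\le e^{C\mu},$$
*where $C$ depends only on $d$ and $\gamma$.*

Applying the two theorems along subsequences gives the threshold.

**Corollary 3.4.** *Suppose $n_{i+1}/n_i\asymp\Lambda$ for $1\le i\le d$. Then $\mathbb P(N=1)=e^{-\mu}+o(1)$. Hence the local minimum is unique w.h.p. if and only if $\Lambda/k^2\to\infty$. If $\Lambda/k^2\to0$, then $\log N\asymp k/\sqrt\Lambda$ w.h.p.*

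Finally, consider the network flow $b_1(t)=b_1+tb$, where $b$ is an independent copy of $b_1$ and the other parameters are held fixed.

**Theorem 3.5.** *Suppose $1+\mu\le k^{o(1)}\mu_1$, and fix $t_0>0$. Let $x_0$ be a global minimizer at time $0$, chosen as a function of $\theta$. Then w.h.p. there is no continuous path of local minimizers on $[0,t_0]$ that starts at $x_0$.*

So Assumption 3.2 of Song et al. (2019) fails w.h.p. for this flow. The hypothesis allows $\mu\to0$ slowly, in which case $x_0$ is w.h.p. the only local minimum at time $0$. We prove Theorems 3.2 and 3.3 in Section 4, and Theorem 3.5 in Section 5.

## 4 Proof of Theorems 3.2 and 3.3

Constants $C$ depend on $d$ and $\gamma$, and on $\sup\mu$ when $\mu$ is assumed bounded. Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $\|X\|\le Y\log^Ck$ for large $k$. Matrix norms are operator norms. A subscript $i$, $u$ or $T$ selects a layer, a unit or a set of units.

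We freely use binomial tail bounds and the following fact (Davidson and Szarek, 2001). For $p\ge q$, all singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$.

Decreasing $\gamma$ weakens Assumption 3.1, so we take $\gamma\le1/2$. Set
$$L=k^{\gamma/12},\qquad \varepsilon=k^{-1/2}L^{-6},\qquad m=1+\mu,\qquad \alpha_i=n_{i+1}^{-1/2},\qquad g_i=\sqrt{k/n_i},$$
$$\rho_i=\alpha_ig_i,\qquad S_i=\sqrt m\,\rho_i,\qquad w_i=\rho_ig_i,\qquad \tau_i=Lw_i,\qquad \kappa_i=2^{d+1-i}g_i^2 .$$
Here $\rho_i$ is the scale of the displacement caused by one kink in layer $i$, and $w_i$ is the scale of its window. For $1\le i\le d$, Assumption 3.1 gives
$$g_i\le\varepsilon,\quad \sqrt{n_i/n_{i+1}}\le\varepsilon,\quad \sqrt k\rho_i\le\varepsilon^3,\quad \mu_i\asymp n_i^{3/2}w_i=\sqrt k\,n_i\rho_i,\quad m\le C\sqrt kL^{-6}. \tag{4.1}$$
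It also gives $\rho_{i+1}\le\varepsilon^2\rho_i$ for $i<d$.

### 4.1 Frozen networks

Fix a pattern $s$. Let $Z=\{u:s_u=0\}$, and call the sets $P_i^\pm=\{u\in U_i:s_u=\pm\}$ *blocks*. The *frozen network* replaces $\sigma$ in layer $i$ by the coordinate projection $D_i$ onto $P_i^+$. Its maps $z_i^s,h_i^s,G^s$ are affine, and its objective $f^s$ is quadratic. Write
$$c_u=\nabla z_u^s,\qquad J_i=\nabla h_i^s,\qquad J=VJ_d,\qquad H=J^\top J,$$
and let $c_T$ be the matrix with rows $c_u^\top$, $u\in T$.

A point $x$ has pattern $s$ exactly when $\operatorname{sign}z_u^s(x)=s_u$ for all $u$. The same holds for prefixes, so the points with a given prefix form a convex set. Since $p$ affine functions on $\mathbb R^k$ take at most $(2p+1)^k$ sign vectors, at most $k^{Ck}$ patterns occur.

The biases $b_Z$ affect neither $G^s$ nor any $c_u$, and they enter $z_Z^s$ additively. Hence, almost surely, $c_Z$ has full row rank for every pattern that occurs. In particular $|Z|\le k$.

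When $H\succ0$ and $c_Z$ has full row rank, let $x^s$ minimize $f^s$ subject to $z^s_Z=0$. Define multipliers by $\nabla f^s(x^s)+c_Z^\top\nu_Z=0$, with $\nu_u=0$ off $Z$. Written without an argument, $z$ and $h$ denote the frozen values at $x^s$. Define
$$\delta_{d+1}=G^s(x^s)-y,\qquad a_i=W_{i+1}^\top\delta_{i+1},\qquad \delta_i=D_ia_i+\nu_i .$$
The multiplier equation says that $a_0=0$. Put $\phi_u(\cdot)=a_u\sigma(\cdot)-\delta_u\,(\cdot)$. This function vanishes on arguments of sign $s_u$.

**Lemma 4.1.** *Let $x_0$ be a local minimum whose pattern $s$ has $H\succ0$. Then $x_0=x^s$, and*
$$0\le\nu_u\le a_u\qquad(u\in Z). \tag{4.2}$$
*If primes denote a network with the same weights and arbitrary biases, then for all $x$,*
$$f'(x)=f(x_0)+\sum_i\langle\delta_i,b_i'-b_i\rangle+Q(x)+\sum_i\Phi_i(x), \tag{4.3}$$
*where $Q(x)=\frac12\|G'(x)-G(x_0)\|^2$ and $\Phi_i(x)=\sum_{u\in U_i}\phi_u(z_u'(x))$.*

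*Proof.* Near $x_0$ we have $f=f^s$ on $\{z_Z^s=0\}$, so $x_0=x^s$. Next,
$$\langle a_i,h_i'(x)\rangle=\Phi_i(x)+\langle a_{i-1},h'_{i-1}(x)\rangle+\langle\delta_i,b_i'\rangle .$$
Telescoping gives $\langle\delta_{d+1},G'(x)\rangle=\sum_i(\Phi_i(x)+\langle\delta_i,b_i'\rangle)$. Expanding the square in $f'$ around $G(x_0)$ proves (4.3).

For small $\xi$, the units $u\in Z$ satisfy a triangular system
$$z_u(x_0+\xi)=\langle c_u,\xi\rangle+\sum_{u'\in Z\text{ in earlier layers}}t_{uu'}\,\sigma(z_{u'}(x_0+\xi)), \tag{4.4}$$
where each $t_{uu'}$ is an entry of a product of weight matrices and projections. Since $c_Z$ has full row rank, there is a ray along which a chosen $z_u$ takes either prescribed sign while the rest of $z_Z$ stays zero. As $Q$ is of second order, (4.3) forces $\phi_u(\pm1)\ge0$. This is (4.2). ∎

By (4.2), each $\phi_u$ is $|a_u|$-Lipschitz.

We use two symmetries of the frozen network, both of which preserve the law of $\theta$.

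- A *flip* of $u\notin Z$ negates its incoming weights, bias and outgoing weights. It negates $z_u^s,c_u,a_u$.
- A *rotation* of a block $P$ applies an orthogonal matrix to its incoming rows and biases, and the inverse to its outgoing columns. It rotates $z_P^s,c_P,a_P$.

Both leave $f^s$, $x^s$, $\nu$ and the corresponding quantities of all other units unchanged. Let $\mathbb P_Z$ be the joint law of $\theta$ and an independent uniform pattern with zero set $Z$.

**Lemma 4.2.** *Let $\mathcal E$ be a flip-invariant property of $(s,\theta)$. Among patterns with zero set $Z$ and property $\mathcal E$:*

*(a) the expected number for which $x^s$ has pattern $s$ is at most $\mathbb P_Z(\mathcal E)$;*

*(b) the expected number that occur at some point is at most $k^{Ck}\mathbb P_Z(\mathcal E)$.*

*Proof.* Let $p$ be the number of units outside $Z$. For fixed $s$, average over the $2^p$ combinations of flips. At most one of them gives $x^s$ the pattern $s$. At most $(2p+1)^k$ give some point that pattern. Now sum over the $2^p$ choices of $s$. ∎

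### 4.2 Properties of all local minima

**Lemma 4.3.** *There is an event $\Omega$ of probability $1-o(1)$ with $\mathbb E[N\mathbf 1_\Omega]\le e^{C\mu}$. On $\Omega$, all $\|W_i\|\le3$, we have $N=N_d\ge1$, and every local minimum satisfies*
$$\|x^s\|\lesssim\varepsilon,\qquad H=2^{-d}I+\tilde O(\varepsilon),\qquad |Z|\le m\log k .$$
*If $\mu$ is bounded, then w.h.p. every local minimum also satisfies, for all $i$,*
$$|z_u|\ge w_i/L\quad(u\in U_i\setminus Z),\qquad \min(\nu_u,a_u-\nu_u)\ge\alpha_i/L\quad(u\in U_i\cap Z). \tag{4.5}$$

*Proof.* Let $E_0=\mathbb R^k$ and $E_i=D_i(W_iE_{i-1}+\mathbb Rb_i)$. The space $E_i$ contains the image of $h_i^s$, has dimension at most $k+d$, and does not depend on later layers. Let $M_P$ consist of the rows of $(W_i\ b_i)$ in a block $P\subset U_i$. Let $\mathcal C$ be the flip-invariant event that, for all layers and blocks:

1. $\|(W_i\ b_i)\|\le3$ and $|P|=n_i(\frac12+\tilde O(g_i))$.
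2. $M_P^\top M_P-\frac12I$, $V^\top V-I$ and $V^\top y$ are $\tilde O(\varepsilon)$. After compression to $E_{i-1}\times\mathbb R$ the first is $\tilde O(g_i)$. After compression to $E_d$ the other two are $\tilde O(g_{d+1})$.
3. Any set of at most $k$ rows of $(W_i\ b_i)$ has norm $\tilde O(g_i)$ on $E_{i-1}\times\mathbb R$.

For $|Z|\le k$, Gaussian concentration gives $\mathbb P_Z(\mathcal C^c)\le e^{-k\log^2k}$. By Lemma 4.2(b), summed over $Z$, w.h.p. every pattern that occurs satisfies $\mathcal C$.

On $\mathcal C$ we have $J_i^\top J_i=2^{-i}I+\tilde O(\varepsilon)$, the stated estimate for $H$, and $\|\nabla f^s(0)\|+\|c_Z\|\lesssim\varepsilon$. Thus $f$ is coercive, and each pattern contains at most one local minimum.

Suppose that (4.2) also holds. Then $|\delta_u|\le|a_u|$ for all $u$, so $\|\nu\|\le C(1+\|x^s\|)$. The equation $Hx^s+\nabla f^s(0)+c_Z^\top\nu_Z=0$ gives $\|x^s\|\lesssim\varepsilon$. Forward induction then gives $\|z_P\|^2=q_i+\tilde O(\varepsilon)$ for both blocks of layer $i$. Since $h_Z=0$,
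$$\|\delta_i-2^{i-d}h_i\|\le\|a_i-2^{i-d}h_i\| .$$
Backward induction using item 2 shows that both sides are $\tilde O(\varepsilon)$. Hence
$$\|\delta_i\|=\Delta_i+\tilde O(\varepsilon),\qquad \Delta_i=2^{i-d}\sqrt{q_i}\quad(i\le d),\qquad\Delta_{d+1}=\sqrt{q_d+\|y\|^2}. \tag{4.6}$$

So $\mathcal C$ and (4.2) imply the following event $\mathcal D$, which is invariant under flips and rotations: (4.2) holds, and for all layers and blocks,
$$H\succeq2^{-d-1}I,\quad \|J_i\|\le2,\quad C^{-1}\le\|\delta_i\|\le C,\quad |P|\ge n_i/3,\quad \|z_P\|\ge1/2 .$$
Writing $i=i(u)$ for the layer of $u$, we claim that
$$\mathbb P_Z(\mathcal D)\le\prod_{u\in Z}\frac{C\mu_i}{n_i}. \tag{4.7}$$

The outgoing weights of $Z$ affect neither $\nu$ nor $\delta$. Given everything else, the $a_u$ for $u\in Z$ are independent $\mathcal N(0,\alpha_i^2\|\delta_{i+1}\|^2)$. So when the bounds on $\delta$ hold, (4.2) has conditional probability at most $\prod_u\exp(-\nu_u^2/(C\alpha_i^2))$.

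Next, $\nu_Z$ is an affine function of $b_Z$ with linear part $(c_ZH^{-1}c_Z^\top)^{-1}$. When $H\succeq 2^{-d-1}I$, Hadamard's inequality bounds its conditional density by $\prod_uC\|c_u\|^2\sqrt{n_i}$. Integrating over $\nu_Z$ leaves $\prod_uC\alpha_i\sqrt{n_i}\|c_u\|^2$. Finally, given the rows outside $Z$, the $c_u$ are independent, with $\mathbb E\|c_u\|^2\le4k/n_i$ when $\|J_{i-1}\|\le2$. This proves (4.7).

The sum of (4.7) over $|Z|=j$ is at most $(C\mu)^j/j!$. Lemma 4.2(a) now gives the bounds on $\mathbb E[N\mathbf 1_\Omega]$ and $|Z|$.

It remains to prove (4.5). If its second condition fails at $u$, the corresponding factor in the conditional probability above can be replaced by
$$\mathbf 1\{|\nu_u|\le\alpha_i/L\}+CL^{-1}\exp(-\nu_u^2/(C\alpha_i^2)).$$
This gains a factor $C/L$ in (4.7). Given $\mathcal D$, each $z_P$ has a uniform direction, so each of its coordinates has density at most $C\sqrt{n_i}$. The first condition therefore fails with conditional probability at most $C\mu/L$. Summing over $Z$ bounds the expected number of violating minima on $\Omega$ by $C\mu e^{C\mu}/L\to0$. ∎

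For $u\in U_i$, with $X$ an independent standard Gaussian and $a^-=\max(-a,0)$, define
$$\bar a_u=a_u-2^{i-d}h_u,\qquad \psi_u=\mathbb P_X\big(0<|z_u|+\tau_iX<\kappa_ia_u^-\big),\qquad A_i=\{u\in U_i:|z_u|\le\tau_i\log k\}.$$

**Lemma 4.4.** *W.h.p. the following hold at every local minimum, for every $i$.*

*(a) For all $t\ge0$, $\#\{u\in U_i:|z_u|\le t\}\lesssim m+n_i^{3/2}t$. In particular $|A_i|\lesssim Lm$.*

*(b) For all $T\subset U_i$, $\|\bar a_T\|\lesssim\alpha_i\sqrt{|T|+m}$.*

*(c) For any set $T$ of at most $k$ hidden units, the vectors $2^{(i(u)-1)/2}c_u/g_{i(u)}$, $u\in T$, have Gram matrix $I+\tilde O(\sqrt{(|T|+m)/k})$.*

*(d) Let $T$ be any set of units in layers before $i$, and $v$ any unit vector in the row space of $c_T$. At most $\tilde O(|T|+m)$ units $u\in A_i$ satisfy $|\langle c_u,v\rangle|\le n_i^{-1/2}/L$.*

*(e) $\sum_{u\in U_i}\psi_u=\mu_i+\tilde O(mL^{-1/4})$.*

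*Proof.* In (e), replace $a_u$ by $s_u\operatorname{sign}(z_u)a_u$ for $u\notin Z$. This changes nothing at a local minimum, and all five properties are now flip-invariant. There are at most $\exp(Cm\log^2k)$ sets with $|Z|\le m\log k$. By Lemmas 4.2(a) and 4.3, it suffices to prove each property on $\mathcal C\cap(4.2)$, outside an event of $\mathbb P_Z$-probability $\exp(-m\log^3k)$. We enlarge the probability space as needed.

(a) By rotation invariance, each $z_P$ is a positive multiple of a standard Gaussian vector $\zeta_P$, and these vectors are independent for the two blocks. Comparing norms gives
$$z_u=(1+\tilde O(\varepsilon))\,z_u^0,\qquad z_u^0=\zeta_u\sqrt{2q_i/n_i}\qquad(u\in U_i\setminus Z). \tag{4.8}$$
Apply a binomial tail bound at dyadic values of $t\in[n_i^{-3/2},1]$.

(b) Let $\Pi$ project onto $E_i$. Condition on $s$ and on all parameters except $W_{i+1}(I-\Pi)$. This determines $x^s$, $\nu$, every $z_u$, and $\delta_{i+1}$. Thus $(I-\Pi)a_i=\alpha_i\|\delta_{i+1}\|(I-\Pi)\chi$, for a standard Gaussian vector $\chi$ independent of the conditioning and of $\zeta$.

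For a unit vector $v\in E_i$ we have $\langle v,\bar a_i\rangle=\tilde O(g_{i+1})$. For $i=d$ this is item 2 of $\mathcal C$. For $i<d$ it follows by backward induction from items 2 and 3 and the identity
$$\langle v,a_i\rangle=\langle D_{i+1}W_{i+1}v,a_{i+1}\rangle+\langle W_{i+1}v,\nu_{i+1}\rangle .$$
Hence $\bar a_i-\alpha_i\|\delta_{i+1}\|\chi$ lies in $E_i$ and has norm $\tilde O(\sqrt k\alpha_i)$. Items 2 and 3 also give $\|v\|_\infty\lesssim g_i\|v\|$ on $E_i$. Therefore
$$\bar a_u=\alpha_i\big(\|\delta_{i+1}\|\chi_u+\tilde O(L^{-6})\big). \tag{4.9}$$
A Gaussian tail bound and a union over $T$ prove (b).

(c) Exposing the layers in order, write $c_u=(J_{i-1}^\top J_{i-1}/n_i)^{1/2}X_u$ with independent $X_u\sim\mathcal N(0,I_k)$. Use $J_{i-1}^\top J_{i-1}=2^{1-i}I+\tilde O(\varepsilon)$, the singular value bound, and a union over $T$.

(d) We may assume $|T|\le k$. Since $\|c_u\|\lesssim g_i$, we may double the threshold and restrict $v$ to a $1/k$-net chosen as a function of the row space. There are at most $k^{Cj}$ pairs $(T,v)$ with $|T|=j$. Each such $v$ is unchanged by rotations in layer $i$. So for a block $P$, the pair $(z_P,c_Pv)$ has a rotation-invariant law. Its Gram matrix is $\operatorname{diag}(q_i,2^{-i})+\tilde O(\varepsilon)$.

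Realize its Gram–Schmidt frame as that of two independent standard Gaussian vectors $\zeta,\zeta'$. Then $z_P=t_1\zeta$ and $c_Pv=t_2\zeta'+t_3\zeta$. Except with probability $e^{-n_i/C}$, we have $t_1,t_2\asymp n_i^{-1/2}$ and $|t_3|\le Cn_i^{-1/2}$. Each unit counted in (d) thus has
$$|\zeta_u|\le C\sqrt{n_i}\,\tau_i\log k,\qquad|\zeta_u'|\le C/L.$$
The number of such units is binomial with mean $\tilde O(m)$. Its tail bound and a union over $(T,v)$ prove (d).

(e) Units in $Z$ contribute zero. The sign changes made at the start preserve the joint law of $(\zeta,\chi)$. Since $\|\chi_T\|\lesssim\sqrt{|T|+m}$ for all $T$, only $\tilde O(mL^{-1/2})$ units have $|\chi_u|>L^{1/4}$. Discard them.

For the other units, replace $(z_u,a_u)$ by $(z_u^0,\alpha_i\Delta_{i+1}\chi_u)$. Outside $A_i$, both versions of $\psi_u$ are superpolynomially small. Inside $A_i$ they differ by $\tilde O(L^{-6})$, by (4.6), (4.8) and (4.9), because $\psi_u$ is $\tau_i^{-1}$-Lipschitz in $|z_u|$ and in $\kappa_ia_u$. The total change is $\tilde O(mL^{-5})$.

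We are left with a sum of independent terms, each at most $CL^{-3/4}$. On $[0,CL^{-3/4}\tau_i]$, the density of $|z_u^0|+\tau_iX$ is $(1+O(L^{-3/4}))\sqrt{n_i/(4\pi q_i)}$. Up to the same relative error, the sum therefore has mean
$$n_i\sqrt{\frac{n_i}{4\pi q_i}}\cdot\frac{\kappa_i\alpha_i\Delta_{i+1}}{\sqrt{2\pi}}=\mu_i .$$
Bernstein's inequality bounds the deviation by $\tilde O(mL^{-3/8})$ at the required probability. ∎

### 4.3 Perturbing one layer

Fix a layer $l$. Let $\beta\sim\mathcal N(0,\tau_l^2I_{n_l})$ be independent of $\theta$. For $t\in[0,1]$, let $\theta^t$ be obtained by replacing $b_l$ with $b_l+t\beta$. Put
$$r_l=\sqrt{n_l}\,\tau_l=L\sqrt k\rho_l\le\varepsilon^2 .$$
The pair $(b_l,\sqrt{1-r_l^2}\,b_l+\beta)$ is exchangeable. Its total variation distance from $(b_l,b_l+\beta)$ is at most $r_l^2\,\mathbb E\|b_l\|/\tau_l\le Lk/\sqrt{n_{l+1}}\to0$. Hence
$$(\theta,\theta^1)\text{ is within }o(1)\text{ in total variation of an exchangeable pair.} \tag{4.10}$$

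In what follows, $x_0$ is a local minimum of $f$, $x=x_0+\xi$, and primes refer to $\theta^t$. Let
$$T_i(x)=\{u\in U_i:|z_u|\le|z_u'(x)-z_u|\},\qquad e_i(x)=h_i'(x)-D_iz_i'(x).$$
Units outside $T_i(x)$ contribute to neither $e_i$ nor $\Phi_i$ in a neighborhood of $x$.

**Lemma 4.5.** *W.h.p. the following holds for all $x_0$, all $t$, and all $r\le1$ such that $t=0$ or $r\ge r_l$. On the ball $\|\xi\|\le r$,*
$$|T_i(x)|\lesssim m+n_ir+(mr/\rho_i)^{2/3},\qquad \|e_i(x)\|\lesssim r(\varepsilon+\sqrt r),$$
$$\operatorname{Lip}\big(Q-2^{-d-1}\|\xi\|^2\big)\lesssim r(\varepsilon+\sqrt r),\qquad \operatorname{Lip}(\Phi_i)\lesssim r(\varepsilon+r)+S_i+S_i^{2/3}r^{1/3}.$$

*Proof.* Treat $t$ as an extra input. At most $k^{Ck}$ prefixes of length $i-1$ occur. For each, the image of the frozen map into layer $i-1$ spans a subspace of dimension at most $k+2$. These subspaces are independent of $W_i$. A union bound gives, w.h.p.,
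$$\|(W_iv)_T\|\lesssim\sqrt{(|T|+k)/n_i}\,\|v\| \tag{4.11}$$
for all $T\subset U_i$ and all $v$ in a sum of two such subspaces.

Let $B_i$ be the linear part of the frozen map from $h_i$ to the output, so $\|B_i\|\le C$. There are at most $k^{Ck}$ local minima, so w.h.p., for all of them,
$$\|\beta\|_\infty\le\tfrac13\tau_l\log k,\qquad \|J^\top B_lD_l\beta\|\lesssim\sqrt k\,\tau_l\le\varepsilon r_l . \tag{4.12}$$

Write $T=T_i(x)$ and $\vartheta_i=\sqrt{(|T|+k)/n_i}$. By (4.11) and (4.12),
$$\max(\|z_T\|,\|e_i(x)\|)\le\|z_T'(x)-z_T\|\lesssim r\vartheta_i,$$
and $\|\nabla z_T'(x)\|\lesssim\vartheta_i$ for almost every $x$. At least half of $T$ has $|z_u|\le\|z_T\|\sqrt{2/|T|}$. Lemma 4.4(a) therefore gives $|T|\lesssim m+n_i\|z_T\|^{2/3}$, and so
$$|T|\lesssim m+n_ir+(n_ir)^{2/3}k^{1/3},\qquad\vartheta_i\lesssim\varepsilon+\sqrt r .$$
With (4.1), this proves the first two bounds.

Next,
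$$G'(x)-G(x_0)=J\xi+tB_lD_l\beta+\sum_iB_ie_i(x),$$
and $\|\nabla e_i\|\lesssim\vartheta_i$. Thus $\nabla G'=J+\tilde O(\varepsilon+\sqrt r)$ almost everywhere. Using (4.12) and the estimate for $H$, we get $\nabla Q=2^{-d}\xi+\tilde O(r(\varepsilon+\sqrt r))$.

Finally, $\|a_T\|\le\|\bar a_T\|+\|z_T\|$, so Lemma 4.4(b) gives
$$\|\nabla\Phi_i(x)\|\lesssim\alpha_i\vartheta_i\sqrt{|T|+m}+r\vartheta_i^2 . \tag{4.13}$$
If $n_ir\ge k$, the first term is $\tilde O(r\sqrt{n_i/n_{i+1}})=\tilde O(\varepsilon r)$. Otherwise $\vartheta_i\lesssim g_i$ and $|T|\lesssim m+(mr/\rho_i)^{2/3}$, and the first term is $\tilde O(S_i+S_i^{2/3}r^{1/3})$. ∎

The next lemma separates the scales. It also shows that different basins have almost no nearly vanishing units in common.

**Lemma 4.6.** *W.h.p. any two local minima $x_0,x_1$ of $f$ whose patterns first differ in layer $j$ satisfy $\|x_1-x_0\|\lesssim S_j$. If $\mu$ is bounded, they also satisfy*
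$$\|x_1-x_0\|\gtrsim\rho_j/L,\qquad |A_l(x_0)\cap A_l(x_1)|\lesssim1\quad\text{for all }l>j .$$

*Proof.* Let $\xi=x_1-x_0$. Apply Lemma 4.5 with $t=0$ and $r=2\|\xi\|\lesssim\varepsilon$. For $i<j$, the function $\Phi_i$ vanishes on the segment joining the two points. The derivative of $f$ at $x_1$ in the unit direction toward $x_0$ is thus at most
$$-2^{-d-1}r+\tilde O(r\sqrt\varepsilon+S_j+S_j^{2/3}r^{1/3}).$$
It must be nonnegative, so $r\lesssim S_j$.

Now let $\mu$ be bounded. Some unit of layer $j$ has different signs at the two points. By (4.5), its pre-activations differ by at least $w_j/L$. Then (4.11) gives $\|\xi\|\gtrsim\rho_j/L$.

Let $T$ consist of $T_j(x_1)$ and the units of $Z$ in layers before $j$, so $|T|\lesssim1$. Let $\Pi$ project onto the row space of $c_T$. A small move from $x_1$ in the direction $-(I-\Pi)\xi$ leaves $\Phi_1,\dots,\Phi_j$ unchanged. Local minimality and Lemma 4.5 give $\|(I-\Pi)\xi\|\lesssim\varepsilon\rho_j$.

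The bounds on $e_i$ give $\|h_{l-1}(x_1)-h^s_{l-1}(x_1)\|\lesssim\varepsilon\rho_j$. By (4.11), for $u\in U_l$,
$$z_u(x_1)-z_u(x_0)=\langle c_u,\Pi\xi\rangle+\tilde O(g_l\varepsilon\rho_j).$$
Also $\tau_l\le g_l\varepsilon\rho_j$. With $v=\Pi\xi/\|\Pi\xi\|$, every $u\in A_l(x_0)\cap A_l(x_1)$ therefore satisfies
$$|\langle c_u,v\rangle|\lesssim Lg_l\varepsilon=L^{-5}n_l^{-1/2}.$$
Lemma 4.4(d) completes the proof. ∎

### 4.4 Branching

Write $\kappa=\kappa_l$ and $\eta=w_l/L$. For $u\in U_l$ define
$$p_u^-=z_u+t\beta_u+\kappa\delta_u,\qquad p_u^+=p_u^--\kappa a_u .$$
The number $z_u+t\beta_u$ lies between $p_u^-$ and $p_u^+$. It equals $p_u^{s_u}$ when $u\notin Z$.

At $t=1$, call $u$ *bistable* if $p_u^-<0<p_u^+$, and *borderline* if $\min(|p_u^-|,|p_u^+|)\le\eta$. Let $K(x_0)$ and $K'(x_0)$ count the bistable and borderline units. Given $\theta$, the units are bistable independently, with probabilities exactly $\psi_u$.

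Let $O=\{u\in U_l:|\bar a_u|>L^{1/4}\alpha_l\}$. A unit outside $A_l\cup O$ can be bistable or borderline only if $|\beta_u|>\frac13\tau_l\log k$. This has superpolynomially small probability. Since $a_u^-\le|\bar a_u|$, Lemma 4.4(a,b) gives, w.h.p.,
$$|O|\lesssim mL^{-1/2},\qquad \mathbb E[K'\mid\theta]\lesssim mL^{-1/2},\qquad \psi_u\le CL^{-3/4}\quad(u\notin O). \tag{4.14}$$

**Lemma 4.7.** *Suppose $l=1$ or $\mu$ is bounded. W.h.p., for every local minimum $x_0$ of $f$, its $(l-1)$-prefix is a vertex of $\mathcal T(\theta^1)$. This vertex has between $2^{K-K'}$ and $2^K3^{K'}$ children.*

*Proof.* Let $\mathcal B$ be the ball around $x_0$ of radius $R=L^2S_l\le r_l$. Let $\mathcal K$ be the set of bistable units that are not borderline. By (4.12), $\mathcal K\subset A_l\cup O$, so $|\mathcal K|\lesssim Lm$. Steps 1–3 hold for all $t\in[0,1]$.

*Step 1: later layers.* Apply Lemma 4.5 with $r=r_l$. We have $\varepsilon r_l=L^{-5}\rho_l$. For $i>l$ we have $S_i\le k^{-3/4}\rho_l$, so $S_i^{2/3}r_l^{1/3}\le(L/k)^{1/3}\rho_l\le L^{-5}\rho_l$. Thus on $\mathcal B$,
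$$f'(x)=2^{-d-1}\|\xi\|^2+\sum_{i\le l}\Phi_i(x)+\operatorname{Err}(x),\qquad\operatorname{Lip}(\operatorname{Err})\lesssim L^{-5}\rho_l . \tag{4.15}$$

A unit of $T_l(x)$ has either $|z_u|\le2|\beta_u|$ or $|z_u|\le2|z_u(x)-z_u|$. Units of the first kind lie in $A_l$. The counting argument of Lemma 4.5, with $t=0$ and $r=R$, bounds the number of the second kind by $\tilde O(L^{4/3}m)$. Together with (4.13), this gives on $\mathcal B$
$$|T_l(x)|\le L^2m,\qquad\operatorname{Lip}(\Phi_l)\lesssim LS_l . \tag{4.16}$$

*Step 2: earlier layers.* Let $Z_<$ be the part of $Z$ in layers before $l$. Let $\Pi$ project onto the row space of $c_{Z_<}$, and put $F=x_0+\ker\Pi$. We claim that the points of $\mathcal B$ with the same $(l-1)$-prefix as $x_0$ are exactly those in $F$, and that
$$f'(x)\ge f'(x-\Pi\xi)\qquad(x\in\mathcal B). \tag{4.17}$$

For $l=1$ there is nothing to prove. Otherwise $\mu$ is bounded, and $|Z|\lesssim1$. In a layer $i<l$, pre-activations move by at most $\tilde O(g_iR)<w_i/L$ on $\mathcal B$. By (4.5), units outside $Z$ keep their signs. Hence (4.4) holds throughout $\mathcal B$ for $u\in Z_<$, with $|t_{uu'}|\le C$. This identifies the points with the given prefix. With Lemma 4.4(c), it also gives
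$$\|\Pi\xi\|\lesssim g_{l-1}^{-1}\sum_{u\in Z_<}|z_u(x)|.$$
By (4.5) again,
$$\sum_{i<l}\Phi_i(x)\ge\frac{\alpha_{l-1}}L\sum_{u\in Z_<}|z_u(x)|\gtrsim\frac{\rho_{l-1}}L\|\Pi\xi\| .$$
The left side vanishes on $F$. The slope $\rho_{l-1}/L$ exceeds $LS_l$ by a power of $k$, so (4.15) and (4.16) yield (4.17).

*Step 3: one unit at a time.* On $F\cap\mathcal B$ we have $z_u'(x)=z_u+t\beta_u+\langle c_u,\xi\rangle$ for $u\in U_l$. Fix such a $u$, and a point $x\in F$ interior to $\mathcal B$. Let $T=Z_<\cup T_l(x)\cup\mathcal K\cup\{u\}$, so $|T|\lesssim L^2m$.

Let $v$ be the vector in the row space of $c_T$ with $\langle c_{u'},v\rangle=\mathbf 1\{u'=u\}$ for $u'\in T$. By Lemma 4.4(c),
$$\|v-2^dc_u/\kappa\|\lesssim L\sqrt{m/k}\,/g_l,\qquad\|v\|\le C/g_l .$$
A small move from $x$ along $v$ stays in $F$, and changes only the term of $\Phi_l$ belonging to $u$. By (4.15), $\kappa$ times a one-sided slope of $f'$ along $v$ is
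$$z_u'(x)-p_u^\pm+\tilde O\big((L^3mk^{-1/2}+L^{-5})w_l\big). \tag{4.18}$$
Here $\pm$ is the sign of $z_u'$ on the side considered. The error is $\tilde O(L^{-3}w_l)$, which is less than $\eta$. So if $x$ is a local minimum of $f'$,
$$\begin{aligned}z_u'(x)>0&\ \Rightarrow\ p_u^+>-\eta,\\ z_u'(x)<0&\ \Rightarrow\ p_u^-<\eta,\\ z_u'(x)=0&\ \Rightarrow\ p_u^+<\eta\text{ and }p_u^->-\eta .\end{aligned} \tag{4.19}$$

*Step 4: counting.* Take $t=1$. For each $\omega\in\{\pm\}^{\mathcal K}$, minimize $f'$ over the compact set
$$\{x\in F\cap\mathcal B:\ \omega_uz_u'(x)\ge0\text{ for all }u\in\mathcal K\}.$$
A bistable unit has $|z_u+\beta_u|\le\kappa|\bar a_u|$. By Lemma 4.4(b,c), some point of $F$ with $\|\xi\|\lesssim\sqrt L\,S_l$ has $z'_{\mathcal K}=0$. This point is feasible. Comparing with it, (4.15) and (4.16) show that the minimizer has $\|\xi\|\lesssim LS_l$, and so is interior to $\mathcal B$.

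No sign constraint is tight at the minimizer. Otherwise (4.18) would make $\omega_uv$ a feasible descent direction. The minimizer is therefore a local minimum on $F$, and by (4.17) a local minimum in $\mathbb R^k$. This produces $2^{|\mathcal K|}\ge\max(1,2^{K-K'})$ children.

Conversely, by (4.10), Lemma 4.6 applies to $\theta^1$. Every local minimum of $f'$ with this prefix lies within $\tilde O(S_l)$ of those just constructed. It is thus interior to $\mathcal B$ and satisfies (4.19). These implications leave two possible signs for each unit of $\mathcal K$, and one for every other unit that is not borderline. So there are at most $2^K3^{K'}$ children. ∎

*Proof of Theorem 3.2.* Write $\mathcal T_l$ for the tree up to generation $l$. We prove convergence of $\mathcal T_l$ by induction on $l$, perturbing layer $l$ at step $l$.

By Lemma 4.7, $\mathcal T_{l-1}(\theta)\subset\mathcal T_{l-1}(\theta^1)$ w.h.p. By (4.10), the reverse inclusion also holds w.h.p., so the two trees agree.

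For each vertex in generation $l-1$ of $\mathcal T(\theta)$, choose a local minimum $x^{(j)}$ with that prefix, as a function of $\theta$. The number of these vertices is bounded in probability by Lemma 4.3. By (4.14), w.h.p. each has $O=\emptyset$ and $K'=0$. Its number of children in $\mathcal T(\theta^1)$ is then $2^{K(x^{(j)})}$.

Condition on $\theta$. In the sum defining $K(x^{(j)})$, retain only the units that lie in $A_l(x^{(j)})$ and in no other $A_l(x^{(j')})$. By Lemma 4.6 and (4.14), this changes some count with probability $o(1)$. The modified counts involve disjoint coordinates of $\beta$, so they are independent. Each is a sum of independent indicators with $\max\psi_u\to0$ and, by Lemma 4.4(e), $\sum\psi_u\to\lambda_l$.

Such a sum is within $\sum\psi_u^2$ of $\mathrm{Poisson}(\sum\psi_u)$ in total variation (Le Cam, 1960). Hence, up to an error $o(1)$ in total variation, $\mathcal T_l(\theta^1)$ is obtained from $\mathcal T_{l-1}(\theta)$ by attaching independent families of size $2^{\mathrm{Poisson}(\lambda_l)}$. By (4.10), $\mathcal T_l(\theta)$ has the same limit as $\mathcal T_l(\theta^1)$. This completes the induction.

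The distance estimate follows from Lemma 4.6, since $\gamma$, and hence the exponent of $L$, may be taken arbitrarily small. ∎

*Proof of Theorem 3.3.* Apply Lemma 4.7 with $l=1$, at a local minimum chosen as a function of $\theta$. Since $m\le k^{o(1)}\mu_1$, Lemma 4.4(e) and Chebyshev's inequality give $K/\mu_1\to1$ in probability. By (4.14), $K'/\mu_1\to0$ in probability. Thus $\log_2N_1(\theta^1)/\mu_1\to1$ in probability, and (4.10) transfers this to $\theta$. The upper bound on $N$ follows from Lemma 4.3 and Markov's inequality. ∎

## 5 Comment on the Tracking Assumption

A local minimum cannot sit on a concave crease, so a continuous path of minima cannot cross one. We show that the flow requires such a crossing almost immediately.

*Proof of Theorem 3.5.* Take $l=1$. After rescaling time, the flow on $[0,r_1]$ is the family $\theta^t$, $t\in[0,1]$. Since $r_1\to0$, it suffices to treat this family.

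Let $A'=\{u\in A_1\setminus O:\kappa a_u<-2\eta\}$. The units outside $A'$ contribute $\tilde O(mL^{-1/2})$ to $\sum\psi_u$, by (4.14) and the bounds $|A_1|\lesssim Lm$ and $\eta/\tau_1=L^{-2}$. So Lemma 4.4(e) gives $\sum_{u\in A'}\psi_u\ge\mu_1/2$ w.h.p. For $u\in A'$, we have $u\notin Z$ and $|z_u|\le\tau_1\log k$, whence
$$\mathbb P\big(s_u(z_u+\beta_u)<-\eta\mid\theta\big)\gtrsim e^{-z_u^2/(2\tau_1^2)}\gtrsim L^{3/4}\psi_u .$$
These events are conditionally independent. Since $\mu_1\ge k^{-o(1)}$, the sum of their probabilities diverges. So w.h.p. one of them occurs. Fix such a unit $u$.

Suppose $x(t)$ is a continuous path of local minimizers starting at $x_0$. By (4.15) and (4.16), $-\xi$ is a descent direction on the sphere $\|\xi\|=R/2$ at every time. The path therefore stays inside this sphere, and (4.19) applies along it.

At $t=1$ we have $s_up_u^{s_u}<-\eta$, so the pre-activation of $u$ no longer has sign $s_u$. By continuity it vanishes at some time. At that time (4.19) gives $\kappa a_u=p_u^--p_u^+>-2\eta$, contradicting $u\in A'$. ∎

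## 6 Discussion

A descent direction outside a small ball requires only logarithmic expansion in the theorem of Song et al. (2019). Within the range of Corollary 3.4, a single local minimum requires expansion much larger than $k^2$. The extra minima all lie in a set of diameter $\tilde O(\sqrt{(1+\mu)k/(n_1n_2)})$. They are therefore compatible with the practical success of surfing, although they matter for guarantees stated in terms of exact minimizers. Theorem 3.5 suggests that a tracking theory should follow the cluster of minima rather than one of its points.

Several questions remain open. Our proofs do not cover expansion factors of order $k$ or smaller, or compressed measurements. For $d\ge2$ and a common expansion factor below the threshold, we determine $\log N$ only up to a constant factor. Finally, Theorem 3.5 concerns a random flow of the biases, and we have not proved it for the flow produced by training.
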